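# POLYNOMIAL MINIMAX RATES FOR ANALYTIC SOLUTIONS OF GENERICALLY FORCED DIFFERENTIAL EQUATIONS OBSERVED AT NOISY SITES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of a partial differential equation is measured once at each of $n$ random sites. Both sites and measurements have normal errors with a fixed, known covariance. The distribution of the sites is unknown and is only assumed to be bounded below on a cube. For a linear equation with analytic coefficients and almost every analytic forcing term, the solution can be estimated at a rate $n^{-\gamma+o(1)}$ with an explicit $\gamma\in[1/4,1/2)$. The rate holds uniformly over all solutions in a ball of functions at least as analytic as a particular solution. For the one-dimensional wave equation on a characteristic square, $\gamma$ is the exact minimax exponent, whereas the unforced equation admits no polynomial rate. For nonlinear equations with unknown parameters and almost every forcing term, the rate $n^{-1/4+o(1)}$ holds uniformly over solutions in a ball of the same analytic class as the forcing term.

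Key words and phrases: Differential equation models, Errors in variables, Metric entropy, Minimax rate, Moment methods.

## 1. Introduction

Physical fields are often recorded at places and times that are themselves uncertain. Wei (2014) proposed differential equation models for such data, with the aim of estimating both the solution and any unknown parameters of the equation. His main example is the wave equation. With one observation per site and error standard deviation 1 or 2, the fit based on the data and the equation had a relative error of about 100% (Wei, 2014, Table 2). It improved when observations were repeated or the initial conditions were supplied, and the convergence theory requires the number of repetitions to tend to infinity. This leaves a basic question: can a differential equation compensate for errors in the sites when neither repetitions nor initial conditions are available?

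The regression literature suggests a negative answer. With normal errors in the covariate, minimax rates over Hölder classes are logarithmic (Fan and Truong, 1993). For functions analytic in a strip, the rates of Comte and Taupin (2007) are still slower than every power of $n$. The polynomial rates of Zhou et al. (2019) require an error variance that tends to zero. Gaussian process methods for uncertain sites have been developed (Cervone and Pillai, 2015), and so has minimax theory for regression under differential equations (Doumèche, 2026). No minimax result seems to be available that combines the equation with errors of fixed size in the sites.

The answer turns out to depend on the forcing term. Consider the wave equation in characteristic coordinates,
$$\partial_1\partial_2u=g\quad\text{on }[-1,1]^2,$$
and its solutions in a ball of analytic functions. If $g=0$, no estimator has a polynomial rate. For almost every analytic $g$, in the sense and under the conditions of Theorem 3.1, the minimax rate is polynomial, and its exponent is determined exactly. The two solution classes are translates of each other by a known function, so with exactly recorded sites they give the same statistical problem. The upper bound holds for every linear equation with analytic coefficients, in every dimension, and a version of it holds for nonlinear equations.

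The estimator matches bias-corrected moments. Such corrections are known to give the rate $n^{-1/2}$ for algebraic equations of fixed degree (Usevich and Markovsky, 2016; González-Sanz et al., 2025). The recovery of a function from all moments of its graph was studied by Marx et al. (2021). Two steps are new here. First, unless $u$ is exceptional, polynomials of degree $o(\log n)$ in $(x,u(x))$ reproduce almost all frequencies in $x$ up to order $\log n$. Second, the exceptional functions have so little metric entropy that a generic equation has no exceptional solution at all. The second step makes the rate uniform.

The models and the estimator are described in Section 2, and the results are stated in Section 3. Section 4 gives three illustrations, and Section 5 contains a discussion. All proofs are in the supplementary materials at the end.

Below, $Q=[-1,1]^d$ with $d\ge2$, $|h|_J=\sup_J|h|$, and $|E|$ is the Lebesgue measure of a set $E$.

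## 2. Differential Equation Models with Noisy Sites

### 2.1 The Models

Fix a box $J\subset Q$ with nonempty interior and a constant $0<c_0\le 1/|J|$. Let $\mathcal G(J,c_0)$ be the set of probability laws $G$ on $Q$ such that $G(E)\ge c_0|E|$ for all Borel sets $E\subset J$.

**Definition 2.1.** *Let $\mathcal U$ be a set of solutions of a differential equation on $Q$. In the model with noisy sites, the observations are*
$$Y_i=(X_i,u(X_i))+\epsilon_i\in\mathbb R^{d+1},\qquad i=1,\dots,n.$$
*The variables $X_i\sim G$ and $\epsilon_i\sim N(0,\Sigma)$ are all independent. The positive definite matrix $\Sigma$ is known, while $u\in\mathcal U$ and $G\in\mathcal G(J,c_0)$ are unknown.*

Let $T_\alpha(x)=\prod_lT_{\alpha_l}(x_l)$ be the tensor Chebyshev polynomials. For $\rho>1$, let $\mathcal A_\rho$ be the space of functions $h=\sum_\alpha c_\alpha T_\alpha$ with
$$\|h\|_\rho=\sum_\alpha|c_\alpha|\rho^{|\alpha|}<\infty .$$
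It is a Banach algebra. Its elements are holomorphic, and bounded by their norm, on the product of the Bernstein ellipses of parameter $\rho$. Every function analytic near $Q$ belongs to some $\mathcal A_\rho$.

**Definition 2.2.** *A probability law on $\mathcal A_\rho$ is diffuse if the scaled coefficients $c_\alpha\rho^{|\alpha|}$ are independent and have densities bounded by $C(1+|\alpha|)^s$ for some $C$ and $s$. A statement holds for almost every element of $\mathcal A_\rho$ if it holds with probability one under every diffuse law.*

An example is the law of $f_0+\delta\sum_\alpha(1+|\alpha|)^{-s}\rho^{-|\alpha|}Z_\alpha T_\alpha$. Here $f_0\in\mathcal A_\rho$ and $\delta>0$ are arbitrary, $s>d$, and the $Z_\alpha$ are independent standard normal variables.

### 2.2 The Method of Estimation

For a multi-index $\lambda$ with $d+1$ entries, put $H_\lambda(z)=E(z+\mathrm i\epsilon_1)^\lambda$. These are Hermite polynomials, and $EH_\lambda(\mu+\epsilon_1)=\mu^\lambda$. Define
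$$\hat M_\lambda=\frac1n\sum_{i=1}^nH_\lambda(Y_i),\qquad M_\lambda(v,G)=\int(x,v(x))^\lambda\,dG(x),\qquad \|M\|_*^2=\sum_{|\lambda|\le\log n}\Big(\frac{M_\lambda}{|\lambda|!}\Big)^2 .$$
The estimator $(\hat u,\hat G)$ minimizes
$$\|\hat M-M(v,G)\|_*\quad\text{over }v\in\mathcal U,\ G\in\mathcal G(J,c_0)\tag{1}$$
to within $1/n$. A measurable choice is obtained by searching a countable family with dense moment vectors.

**Definition 2.3.** *An estimator $\hat u$ has exponent $\gamma$ on $J$ if, for every $\eta>0$,*
$$\sup_{u\in\mathcal U,\ G\in\mathcal G(J,c_0)}P\big(|\hat u-u|_J>n^{-\gamma+\eta}\big)\longrightarrow0 .$$

## 3. Asymptotic Aspects of the Method of Estimation

### 3.1 Upper Bounds

A linear equation $\mathcal Du=g$ is conveniently specified by a particular solution $f$, so that $g=\mathcal Df$. For $\rho_0>1$ and $R>0$, put
$$\mathcal U(f)=\{f+h:\ \mathcal Dh=0\text{ on }Q,\ \|h\|_{\rho_0}\le R\}.$$
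No initial or boundary conditions are imposed.

**Theorem 3.1.** *For almost every $f\in\mathcal A_\rho$, the estimator (1) has exponent $1/4$ on $J$, and for $J=Q$ it has exponent*
$$\gamma=\frac{\log\rho_0}{2\log(\rho\rho_0)}\in\Big[\frac14,\frac12\Big),\tag{2}$$
*if the following conditions hold:*

*(i) $\mathcal D$ is a linear differential operator of positive order with real coefficients analytic near $Q$, whose principal part does not vanish identically on $Q$.*

*(ii) $1<\rho\le\rho_0$, and $\mathcal U$ is a nonempty subset of $\mathcal U(f)$.*

For elliptic equations, the analyticity of $h$ is automatic and only boundedness is needed.

**Corollary 3.1.** *Let $\mathcal D$ be elliptic, with real analytic coefficients on an open set $\Omega\supset Q$. For every $\gamma'<1/2$ there is $\rho_1>1$ with the following property. For $1<\rho\le\rho_1$ and almost every $f\in\mathcal A_\rho$, extended smoothly to $\Omega$, the estimator (1) has exponent $\gamma'$ on $Q$ for the class*
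$$\mathcal U=\{u:\ \mathcal Du=\mathcal Df\text{ on }\Omega,\ |u-f|_\Omega\le R\}.$$

The next theorem concerns nonlinear equations with unknown parameters. Write
$$\mathcal D_\theta(u)(x)=D\big(x,\theta,(\partial^\beta u(x))_{|\beta|\le p}\big).$$

**Theorem 3.2.** *For almost every $g\in\mathcal A_\rho$, the estimator (1) has exponent $1/4$ on $J$ if the following conditions hold:*

*(i) $D$ is locally Lipschitz, and $\Theta$ is a compact subset of a Euclidean space.*

*(ii) $\mathcal U$ is a nonempty subset of $\{u:\|u\|_\rho\le R,\ \mathcal D_\theta(u)=g\text{ for some }\theta\in\Theta\}$.*

**Corollary 3.2.** *In Theorem 3.2 let $J=Q$, and choose $\hat\theta\in\Theta$ with $\mathcal D_{\hat\theta}(\hat u)=g$. For all $\eta,c>0$, $P(|\hat\theta-\theta|>n^{-1/4+\eta})\to0$ uniformly over $G$ and over the pairs $(u,\theta)\in\mathcal U\times\Theta$ satisfying*
$$\mathcal D_\theta(u)=g,\qquad |\mathcal D_{\theta'}(u)-g|_Q\ge c|\theta'-\theta|\quad\text{for all }\theta'\in\Theta .$$

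### 3.2 Lower Bounds

**Theorem 3.3.** *For every $f\in\mathcal A_\rho$, no estimator has an exponent larger than (2) on $Q$ for $\mathcal U(f)$ if the following conditions hold:*

*(i) The linear operator $\mathcal D$ annihilates all smooth functions of $x_1$ alone.*

*(ii) $1<\rho\le\rho_0$ and $c_0\le\pi^{-d}$.*

The words "almost every" cannot be removed from Theorem 3.1.

**Theorem 3.4.** *There are $J$, $c_0$ and $C$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat u}\ \sup_{u\in\mathcal U(f),\,G\in\mathcal G(J,c_0)}P\big(|\hat u-u|_J\ge n^{-C/\log\log n}\big)\ge\frac12$$
*if the following conditions hold:*

*(i) $\mathcal D$ has real constant coefficients and is homogeneous of positive order.*

*(ii) $f$ is a polynomial, for example $f=0$.*

*If $\mathcal D$ also annihilates the functions of $x_1$, one may take $J=Q$ and any $c_0\le\pi^{-d}$.*

**Remark 3.1.** Every ball of $\mathcal A_\rho$ contains a smaller ball centered at a polynomial. By Theorem 3.4 with $\mathcal D=\partial_1\partial_2$, no ball admits a polynomial minimax rate on $Q$ when $c_0\le\pi^{-d}$. For $\rho=\rho_0$, the rate in Theorem 3.1 is therefore lost when the equation is dropped.

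## 4. Illustrations

### 4.1 The Wave Equation

A linear change of coordinates turns the one-dimensional wave operator into $\partial_1\partial_2$ and keeps the errors normal. Let $J=Q$, $c_0\le\pi^{-2}$ and $\rho\le\rho_0$. By Theorems 3.1 and 3.3, the minimax exponent equals (2) for almost every $f\in\mathcal A_\rho$. It is $1/4$ if $\rho_0=\rho$, it is $1/3$ if $\rho_0=\rho^2$, and it tends to $1/2$ as $\rho\downarrow1$. Within these classes, a rougher forcing term makes estimation easier. By Theorem 3.4, the unforced equation has no positive exponent.

### 4.2 The Poisson Equation

Consider $\nabla^2u=g$ on a domain containing $Q$, with unknown bounded boundary values. By Corollary 3.1, any exponent below $1/2$ is attained uniformly over these boundary values, for almost every particular solution in $\mathcal A_\rho$ with $\rho$ close enough to one. The boundary values need no smoothness. For $g=0$, Theorem 3.4 applies on a small central box.

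### 4.3 A Nonlinear Equation

Theorem 3.2 and Corollary 3.2 apply to the forced sine-Gordon equation $\partial_1\partial_2u-\theta\sin u=g$ with unknown $\theta$. To see that the class is large, note that integration $I_l$ in $x_l$ is bounded on $\mathcal A_\rho$. Hence the map
$$u\mapsto\phi_1(x_1)+\phi_2(x_2)+I_1I_2(g+\theta\sin u)$$
is a contraction of a large ball when $|\theta|$ is small. Every pair $\phi_1,\phi_2$ in the unit ball gives a solution.

## 5. Concluding Discussions

With normal errors of fixed size in the sites, a generically forced equation changes the minimax rate for analytic solutions from slower than every power of $n$ to a power of $n$. Repeated observations, initial conditions and smoothness of the site distribution are not required.

The results are asymptotic. The terms $o(1)$ obtained below decrease very slowly, and no claim is made about moderate samples or the cost of computing (1). The sites are random, whereas Wei (2014) treats them as constants. Three questions remain open: the exact exponent for operators outside Theorem 3.3, the case $\rho>\rho_0$, and the case of unknown $\Sigma$.

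## Supplementary Materials: Proofs

### S.1 Regular Functions

Write $\|\cdot\|=\|\cdot\|_\rho$ and $e_\alpha=\rho^{-|\alpha|}T_\alpha$. Coefficients refer to the basis $e_\alpha$ unless stated otherwise. For a polynomial in $y$, put $\|\sum_ih_iy^i\|=\sum_i\|h_i\|$. In one variable,
$$2e_ie_j=e_{i+j}+\rho^{-2\min(i,j)}e_{|i-j|},\tag{S1}$$
so these norms are submultiplicative. The positive constants $C,c$ depend only on the fixed ingredients of the statement being proved.

Let $L$ be a sufficiently large integer, and put
$$\tau=2^{d-1}+d+2,\quad \nu=L^{2\tau(d+1)},\quad N=\nu^d,\quad k=\nu/L^\tau,$$
$$L_l=L^{2^{l-1}},\quad k_l=\nu/L_l\quad(1\le l\le d),\qquad r=dL_d .$$
Then
$$k^{d+1}=\nu^{d+1/2},\quad L_d^2\le k,\quad rk\le\nu/L,\quad \nu/L^{d+1}=kL_dL,\quad \log\nu=o(\sqrt L).\tag{S2}$$

Let $\mathcal X$ be the grid of the $N$ points whose coordinates are zeros of $T_\nu$. Let $\mathcal T$ be the span of the $e_\alpha$ with all $\alpha_l<\nu$, and let $\mathcal Ih\in\mathcal T$ interpolate $h$ on $\mathcal X$. At the zeros of $T_\nu$, each $T_j$ with $j\ge\nu$ equals $0$ or $\pm T_{j'}$ for some $j'<\nu$. Hence
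$$\|\mathcal Ih\|\le\|h\|,\qquad |h-\mathcal Ih|_Q\le2\rho^{-\nu}\|h\|.\tag{S3}$$
By discrete orthogonality, the $N\times N$ matrix $V=(e_\alpha(x))_{x\in\mathcal X,\,e_\alpha\in\mathcal T}$ satisfies
$$\|V\|_{op}\le\sqrt N,\qquad \|V^{-1}\|_{op}\le2^d\rho^{d\nu}/\sqrt N.\tag{S4}$$

Let $\mathcal P$ be the span of the $e_\alpha(x)y^i$ with $|\alpha|\le3d\nu/L$ and $i\le r$. Declare the stated bases of $\mathcal P$ and $\mathcal T$ orthonormal. For $u\in\mathcal A_\rho$, define
$$A_u:\mathcal P\to\mathcal T,\qquad A_u\Phi=\mathcal I[\Phi(\cdot,u(\cdot))].$$
Its $N$ singular values are the square roots of the eigenvalues of $A_uA_u^t$.

**Definition S.1.** *Put $b=(\nu/L)^d/(2d)$. A function $u$ is $L$-regular if fewer than $b$ singular values of $A_u$ are smaller than $e^{-\nu/L}$. The set of functions with $\|u\|\le R$ that are not $L$-regular is denoted by $\mathcal B_L(R)$.*

The starting point is an explicit function for which $A_u$ is onto, namely
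$$f_*=w_1+\dots+w_d,\qquad w_l=e_{k_l}(x_l).$$

**Lemma S.1.** *For each $e_\alpha\in\mathcal T$ there is a polynomial $U_\alpha(x,y)$ with $U_\alpha(x,f_*(x))=e_\alpha(x)$ on $\mathcal X$. Its total degree in $x$ is at most $2d\nu/L$, its degree in $y$ is at most $r$, and $\|U_\alpha\|\le\exp(CL_d^2)$.*

*Proof.* By (S1) and induction, $e_i(x_l)=\sum_{t\le i/k_l}c_t(x_l)w_l^t$, where $\deg c_t<k_l$ and $\sum_t\|c_t\|\le3^{\lfloor i/k_l\rfloor}$. Thus $e_\alpha$ is a polynomial of total degree at most $r$ in $w_1,\dots,w_d$. Its coefficients have total degree at most $d\nu/L$ in $x$, and their norms sum to at most $3^r$.

Put $s_l=w_l+\dots+w_d$ and $s_{d+1}=0$. Substituting $w_l=s_l-s_{l+1}$ multiplies the sum of norms by at most $2^r$.

Since $T_\nu=T_{L_l}\circ T_{k_l}$, the function $w_l$ takes at most $L_l$ values on $\mathcal X$. For $l\ge2$, the function $s_1-s_l$ therefore takes at most $L_1\cdots L_{l-1}=L_l/L$ values there. So $q_l(s_1-s_l)=0$ on $\mathcal X$ for a monic polynomial $q_l$ of degree $L_l/L$ with roots in $[-d,d]$.

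Use this relation to reduce the degree in $s_l$ below $L_l/L$, for $l=2,\dots,d$. The reduction involves only $s_1$ and $s_l$ and does not raise the total degree. For each $l$ it takes at most $r$ rounds, each of which multiplies the sum of norms by at most $(d+2)^{L_d}$.

Finally, replace $s_1=f_*$ by $y$, and regard $s_2,\dots,s_d$ as polynomials in $x$. Each $s_l$ has degree $k_l$ and norm at most $d$, so its remaining powers have degree less than $\nu/L$. The bounds follow. ∎

### S.2 The Exceptional Functions Have Small Entropy

The following lemma evaluates one determinant in two monomial orders. The device comes from the theory of the transfinite diameter (Zaharjuta, 1975).

**Lemma S.2.** *Let $E\subset[-1,1]^m$ be measurable, $0<\delta<1$ and $M\ge1$. Suppose that for each $i$ a polynomial $P_i=t_i^M+(\text{terms of total degree}<M)$ satisfies $|P_i|\le\delta^M$ on $E$. Then $|E|\le(4\sqrt\delta)^m$.*

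*Proof.* Assume $|E|>0$, and let $t$ be uniform on $E$. Let $W$ be the Gram determinant of the monomials $t^\beta$, $|\beta|\le K$, under this law.

The polynomial $\prod_it_i^{\beta_i\bmod M}P_i^{\lfloor\beta_i/M\rfloor}$ equals $t^\beta$ plus terms of lower total degree. It is bounded by $\delta^{|\beta|-mM}$ on $E$. Orthogonalization in order of increasing total degree gives
$$\tfrac12\log W\le\sum_\beta(|\beta|-mM)\log\delta .$$

Let $\kappa_i$ be the expected Kullback-Leibler divergence of the law of $t_i$, given $t_1,\dots,t_{i-1}$, from the uniform law on $[-1,1]$. The chain rule gives $\sum_i\kappa_i=\log(2^m/|E|)$. For every complex $z$, $\frac12\int_{-1}^1|s-z|^{-1/2}ds\le2$. The variational inequality for the divergence therefore yields
$$\mathbb E\log|t_i-z|\ge-2(\kappa_i+\log2)$$
whenever $z$ is a function of $t_1,\dots,t_{i-1}$.

Now order the monomials lexicographically, with $t_m$ most significant. Let $P$ be $t^\beta$ plus a combination of earlier monomials. Factor $P$ as a polynomial in $t_m$, then factor its leading coefficient in $t_{m-1}$, and so on. With Jensen's inequality this gives
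$$\log\|P\|_{L^2}\ge\mathbb E\log|P|\ge-2\sum_i\beta_i(\kappa_i+\log2).$$
By symmetry, $\sum_\beta\beta_i=m^{-1}\sum_\beta|\beta|$. Orthogonalization in the lexicographic order thus gives
$$\tfrac12\log W\ge-\frac2m\log\frac{4^m}{|E|}\sum_\beta|\beta| .$$
Divide both bounds by $\sum_\beta|\beta|$ and let $K\to\infty$. ∎

Let $\mathcal K$ be the space of polynomials of degree less than $k$ in each variable, identified with $\mathbb R^{k^d}$ through their coefficients. Call $u$ *nearly exceptional* if $\|u\|\le R+1$ and at least $b$ singular values of $A_u$ are smaller than $2e^{-\nu/L}$.

**Lemma S.3.** *For large $L$ and every $u_0\in\mathcal A_\rho$, the set*
$$E=\{a\in\mathcal K:\ \|a\|\le2(R+1),\ u_0+af_*\text{ is nearly exceptional}\}$$
*has measure at most $\exp(-2\nu^{d+1/2})$.*

*Proof.* *Step 1: small minors.* Let $Z_a$ be the linear map sending $e_\alpha\in\mathcal T$ to the polynomial $a(x)^rU_\alpha(x,y/a(x))$. By (S2), it takes values in $\mathcal P$. Put $B(a)=A_{u_0+af_*}Z_a$. By Lemma S.1, the $(x,\alpha)$ entry of $VB(a)$ is
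$$a(x)^rU_\alpha\big(x,f_*(x)+u_0(x)/a(x)\big)=a(x)^re_\alpha(x)+(\text{lower powers of }a(x)).$$
Hence $VB(a)V^{-1}$ is $\operatorname{diag}(a(x)^r)$ plus a matrix of polynomials in $a$ of degree less than $r$.

Put $j=dk\nu^{d-1}$, so that $j\le b/2$ for large $L$. For $I\subset\mathcal X$ with $N-j$ elements, the principal minor on $I$ has the form
$$q_I(a)=\prod_{x\in I}a(x)^r+(\text{terms of lower total degree}).$$

This minor is bounded by the product of the operator norms of the $(N-j)$th exterior powers of $V$, $B(a)$ and $V^{-1}$. The first is at most $|\det V|\,\|V^{-1}\|_{op}^j$, and the last is at most $|\det V|^{-1}\|V\|_{op}^j$. By (S4), their product is at most $e^{C\nu j}$.

For $a\in E$, both factors of $B(a)$ have operator norm at most $\exp(CL_d^2)$. At least $b-j$ of the largest $N-j$ singular values of $A_{u_0+af_*}$ are below $2e^{-\nu/L}$. By (S2), it follows that on $E$
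$$\log|q_I(a)|\le C\nu j+CNL_d^2-\frac b2\Big(\frac\nu L-1\Big)\le N(Ck-ckL_dL)\le-c'\,rN\,kL.\tag{S5}$$

*Step 2: interpolation.* Any set $S\subset\mathcal X$ with more than $dk\nu^{d-1}$ points contains a tree: $k$ values of $x_1$, above each of these $k$ values of $x_2$, and so on. Indeed, at least $k$ fibers over $x_1$ contain more than $(d-1)k\nu^{d-2}$ points, and induction on $d$ applies.

The zeros of $T_\nu$ are at least $c\nu^{-2}$ apart. Iterated Lagrange interpolation on the tree therefore represents each coefficient of $a\in\mathcal K$ as
$$a_\beta=\sum_{x\in S}c_xa(x),\qquad\sum_x|c_x|\le\Lambda=\exp(Ck\log\nu),\tag{S6}$$
with weights independent of $a$.

*Step 3: monic polynomials.* Put $M=rN$, and expand the factors of $a_\beta^M$ one at a time by (S6). In each term, take for $S$ the points whose value $a(x)$ has so far been used fewer than $r$ times. Stop expanding a term when $N-j$ points have been used $r$ times. Before that moment, $S$ has more than $j$ points and an unexpanded factor remains.

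This writes $a_\beta^M$ as a linear combination, with absolute weights summing to at most $\Lambda^M$. Each term is some $\prod_{x\in I}a(x)^r$ multiplied by linear forms that are bounded by $\|a\|$. Replace each $\prod_{x\in I}a(x)^r$ by $q_I(a)$. The result is
$$P_\beta=a_\beta^M+(\text{terms of lower total degree}).$$
By (S5) and $\log\nu=o(L)$, we have $|P_\beta|^{1/M}\le C\Lambda e^{-c'kL}\le e^{-ckL}$ on $E$. Apply Lemma S.2 to $E/(2R+2)$, with $m=k^d$. It gives $|E|\le\exp(-cLk^{d+1})$, and (S2) completes the proof. ∎

Put
$$\nu'=(d+1)\nu,\qquad\Gamma=\{\alpha:|\alpha|<\nu'\},\qquad H=\sum_{\alpha\in\Gamma}(\nu'-|\alpha|)\log\rho .$$

**Proposition S.1.** *Fix $R$ and $p$. For large $L$, the set $\mathcal B_L(R)$ is the union of at most $\exp(H-\nu^{d+1/2})$ sets of diameter at most $\nu^C\rho^{-\nu'}$ in $C^p(Q)$.*

*Proof.* Identify polynomials of total degree less than $\nu'$ with $\mathbb R^\Gamma$. For $a\in\mathcal K$, (S1) shows that the coefficient of $af_*$ at the index $\beta+(k_1,0,\dots,0)$ is $a_\beta$ if $\beta_1=0$, and $a_\beta/2$ otherwise.

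Every $v\in\mathbb R^\Gamma$ is therefore uniquely $u_0+af_*$, where $u_0$ has zero coefficients at these indices. The map $(u_0,a)\mapsto v$ has Jacobian at most one. If $\|v\|\le R+1$, then $\|a\|\le2(R+1)$ and $\|u_0\|\le C$. By Lemma S.3 and Fubini's theorem, the nearly exceptional elements of $\mathbb R^\Gamma$ have volume at most $C^{|\Gamma|}\exp(-2\nu^{d+1/2})$.

Partition $\mathbb R^\Gamma$ into boxes with side $\rho^{|\alpha|-\nu'}/|\Gamma|$ in coordinate $\alpha$. Each box has volume $e^{-H}|\Gamma|^{-|\Gamma|}$. Suppose that a box contains the truncation of some $u\in\mathcal B_L(R)$. Every $v$ in that box has $\|v\|\le R+1$ and $|v-u|_Q\le(R+1)\rho^{-\nu'}$. By (S4),
$$\|A_v-A_u\|_{op}\le e^{o(\nu)}\rho^{d\nu-\nu'}\le e^{-\nu/L}.$$
So the whole box is nearly exceptional. Since $|\Gamma|\le C\nu^d$, there are at most $\exp(H-\nu^{d+1/2})$ such boxes.

Group the elements of $\mathcal B_L(R)$ by their box. The diameter bound follows because the derivatives of $T_\alpha$ of order at most $p$ are bounded by $(1+|\alpha|)^{2p}$ on $Q$. ∎

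### S.3 Regular Functions Are Determined Stably by Moments

Let $L=L(n)$ be the least integer for which $\rho^{-\nu}\le n^{-2}$. Then $L\to\infty$ and $\nu\asymp\log n$.

**Proposition S.2.** *Let $\|u\|,\|v\|\le R$, with $u$ being $L(n)$-regular. Let $G,G'\in\mathcal G(J,c_0)$, and suppose that*
$$\|M(v,G')-M(u,G)\|_*\le n^{-1/2}\log n.\tag{S7}$$
*Put $\Delta=v-u$. Then, uniformly under these conditions:*

*(a) $|\Delta|_J\le n^{-1/4+o(1)}$.*

*(b) If $J=Q$, then $|\Delta|_Q^2\le n^{-2}+n^{-1/2+o(1)}\|\Delta\|$.*

*Proof.* Assume $|\Delta|_J\ge1/n$, since otherwise both claims are trivial. Put $\ell=\nu/\sqrt L$ and $m=\lceil3\ell/\log\rho\rceil$. For every fixed $C$, eventually $e^{C\nu/L}\le e^{\ell/10}$, and $e^{C\ell\log\nu}=n^{o(1)}$.

*Step 1: test polynomials.* By (S1), induction and $\rho^{-2m}\le1/2$, each univariate $e_i$ equals $e_mA_i+B_i$ with $\deg B_i<m$, $\|A_i\|\le4$ and $\|B_i\|\le1$. Apply this to one variable after another. Every $h\in\mathcal A_\rho$ can then be written as
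$$h=h_0+\sum_{l=1}^de_m(x_l)h_l,\qquad\|h_l\|\le4\|h\|\quad(0\le l\le d),$$
where $h_0$ has degree less than $m$ in each variable.

Do this for $h=u$ and $h=\Delta$. Seek a polynomial $w$, of degree less than $\nu/L$ in each variable, such that the $2d$ vectors $\mathcal I(wh_l)$, $l\ge1$, are orthogonal to all left singular vectors of $A_u$ with singular value below $e^{-\nu/L}$. These are fewer than $2db=(\nu/L)^d$ linear conditions. So there is a solution whose coefficient vector has Euclidean length one.

Consequently there are $U_{h,l}\in\mathcal P$ with $A_uU_{h,l}=\mathcal I(wh_l)$ and $\|U_{h,l}\|\le e^{C\nu/L}\|h\|$. Put
$$U_h=wh_0+\sum_{l=1}^de_m(x_l)U_{h,l}.$$
This polynomial has degree at most $C\ell$ and norm at most $e^{\ell/10}\|h\|$. Use (S3), the mean value theorem in $y$, and $|e_m|\le e^{-3\ell}$. For $x\in Q$ and $|y|\le R$ they give
$$|U_h(x,y)-w(x)h(x)|\le e^{\ell/10}\|h\|\big(n^{-2}+e^{-3\ell}|y-u(x)|\big).$$

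Set $P=wy-U_u$ and $S=U_\Delta$. On the graph of $u$, $|P|\le n^{-2+o(1)}$. On the graph of $v$,
$$|P-w\Delta|+|S-w\Delta|\le Ce^{\ell/10}\big(n^{-2}+e^{-3\ell}|\Delta|\big).\tag{S8}$$

*Step 2: moment bounds.* If $\Phi$ is a polynomial of degree $K\le\log n$, its monomial coefficients have absolute sum at most $3^K\|\Phi\|$. By (S7), its integrals over the two graphs differ by at most $K!\,3^K\|\Phi\|n^{-1/2}\log n$. Taking $\Phi=P^2$ and $\Phi=PS$ gives
$$\int P(x,v(x))^2dG'\le n^{-1/2+o(1)},\qquad\int(PS)(x,v(x))\,dG'\le n^{-1/2+o(1)}\|\Delta\|.\tag{S9}$$

*Step 3: a set on which $w\Delta$ is large.* The inequality of Brudnyi and Ganzburg (1973) states that $|w|_Q\le(4d|Q|/|E|)^K|w|_E$ for a polynomial of degree at most $K$ and a set $E\subset Q$ of positive measure. Here $K=d\nu/L$ and $|w|_Q\ge e^{-C\nu/L}$. Hence
$$\big|\{x\in Q:|w(x)|<e^{-\ell}\}\big|\le Ce^{-\sqrt L/d}=o(\nu^{-2d}).$$

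The function $\Delta$ is within $2Rn^{-2}$ of a polynomial of degree less than $\nu$. By Markov's inequality for derivatives, $|\Delta|\ge|\Delta|_J/3$ on a subset of $J$ of measure at least $c\nu^{-2d}$. There is thus a set $F\subset J$ with
$$G'(F)\ge c\nu^{-2d},\qquad |w|\ge e^{-\ell}\ \text{ and }\ |\Delta|\ge|\Delta|_J/3\ \text{ on }F .$$

*Step 4: conclusion.* On $F$, (S8) gives $|P(x,v(x))|\ge e^{-\ell}|\Delta|_J/6$. The first inequality in (S9) proves (a).

If $J=Q$, the right side of (S8) is at most $Ce^{-2.9\ell}|\Delta|_Q$, and $|w|_Q\le e^{\ell/10}$. Therefore
$$\int(PS)(x,v(x))\,dG'\ge\big(c\nu^{-2d}e^{-2\ell}-Ce^{-2.8\ell}\big)|\Delta|_Q^2\ge n^{-o(1)}|\Delta|_Q^2 .$$
The second inequality in (S9) proves (b). ∎

### S.4 Proofs of the Upper Bounds

Two facts are used for both theorems.

First, Jensen's inequality and the normal moment bounds give $EH_\lambda(Y_1)^2\le C^{|\lambda|}|\lambda|!$, uniformly over any bounded class of functions $u$. Hence $E\|\hat M-M(u,G)\|_*^2\le C/n$. By the definition of (1) and Chebyshev's inequality, (S7) holds for $(v,G')=(\hat u,\hat G)$ with probability at least $1-C/(\log n)^2$.

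Second, let $\xi$ have a diffuse law on $\mathcal A_\rho$, and let $h$ be any continuous function. If $|\xi-h|_Q\le t$, the coefficient of $e_\alpha$ in $\xi$ lies in a given interval of length $2^{d+1}t\rho^{|\alpha|}$. Multiplying over $\alpha\in\Gamma$ gives
$$P\big(|\xi-h|_Q\le\nu^C\rho^{-\nu'}\big)\le\exp(-H+C'\nu^d\log\nu).\tag{S10}$$
This is compared with Proposition S.1, in the manner of the entropy arguments of Kolmogorov and Tikhomirov (1959).

**Lemma S.4.** *Under condition (i) of Theorem 3.1, the set $\mathcal H=\{h:\mathcal Dh=0,\ \|h\|_{\rho_0}\le R\}$ has a $t$-net for $|\cdot|_Q$ with at most $\exp\{C(\log(1/t))^d\}$ elements, for all small $t$.*

*Proof.* Choose an interior point $x_0$ of $Q$ and a hyperplane through $x_0$ that is noncharacteristic there. The Cauchy data of the elements of $\mathcal H$ are uniformly bounded holomorphic functions on a polydisc in $\mathbb C^{d-1}$. Truncate their Taylor series at degree $C\log(1/s)$ and round the coefficients. This divides $\mathcal H$ into at most $\exp\{C(\log(1/s))^d\}$ classes, within which the data differ by at most $s$ on the polydisc of half the radius.

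The linear Cauchy-Kovalevskaya theorem bounds an analytic solution, on a fixed complex neighborhood of $x_0$, by a constant times the supremum of its data (Hörmander, 1983, Section 9.4). Two members of a class therefore differ by at most $Cs$ there. Their difference is bounded by $2R$ on the product of the Bernstein ellipses. Hadamard's three circles inequality, applied along a chain of balls, bounds it by $Cs^\kappa$ on $Q$ for a fixed $\kappa>0$. Take $s=(t/C)^{1/\kappa}$. ∎

*Proof of Theorem 3.1.* Let $f$ have a diffuse law, and fix an integer $R'$. Suppose that $f+h\in\mathcal B_L(R')$ for some $h\in\mathcal H$. Then $f$ is within $\nu^C\rho^{-\nu'}$ of a function $u'-h'$. Here $u'$ represents one of the sets in Proposition S.1, and $h'$ belongs to a $\rho^{-\nu'}$-net of $\mathcal H$. By Lemma S.4 and (S10), this has probability at most
$$\exp\big(H-\nu^{d+1/2}+C\nu^d-H+C\nu^d\log\nu\big),$$
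which is summable over $L$.

Apply the Borel-Cantelli lemma for every $R'$, and then take $R'\ge\|f\|+R$. For almost every $f$ there is $L_0$ such that every element of $\mathcal U(f)$ is $L$-regular for all $L\ge L_0$. Proposition S.2(a) now gives the exponent $1/4$.

Let $J=Q$. The error $\Delta=\hat u-u$ satisfies $\|\Delta\|_{\rho_0}\le2R$. Splitting its series at degree $j$ gives
$$\|\Delta\|\le2^d(j+1)^d\rho^j|\Delta|_Q+2R(\rho/\rho_0)^j .$$
Take $j=\lceil\gamma\log n/\log\rho_0\rceil$. Then $\rho_0^{-j}\asymp n^{-\gamma}$ and $\rho^j\asymp n^{1/2-\gamma}$. Proposition S.2(b) gives
$$|\Delta|_Q^2\le n^{-2}+n^{-\gamma+o(1)}\big(|\Delta|_Q+n^{-\gamma}\big),$$
and hence $|\Delta|_Q\le n^{-\gamma+o(1)}$. ∎

*Proof of Corollary 3.1.* By the interior analytic estimates for elliptic equations (Morrey and Nirenberg, 1957), there is a constant $C$ such that every bounded solution of $\mathcal Dh=0$ on $\Omega$ satisfies
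$$|\partial^\beta h|_Q\le C^{|\beta|+1}\beta!\,|h|_\Omega\quad\text{for all }\beta .$$
Hence $\|h\|_{\rho_0}\le C'|h|_\Omega$ for some $\rho_0>1$. Theorem 3.1 applies, and (2) tends to $1/2$ as $\rho\downarrow1$. ∎

*Proof of Theorem 3.2.* Let $g$ have a diffuse law. Suppose that $\mathcal D_\theta(u)=g$ for some $u\in\mathcal B_L(R)$ and $\theta\in\Theta$. The ball $\|u\|\le R$ is bounded in $C^p(Q)$, and $D$ is locally Lipschitz. So $g$ is within $\nu^C\rho^{-\nu'}$ of some $\mathcal D_{\theta'}(u')$. Here $u'$ represents a set in Proposition S.1, and $\theta'$ belongs to a $\rho^{-\nu'}$-net of $\Theta$, which has at most $e^{C\nu}$ points.

By (S10), this has probability at most $\exp(-\nu^{d+1/2}+C\nu^d\log\nu)$. The Borel-Cantelli lemma and Proposition S.2(a) complete the proof. ∎

*Proof of Corollary 3.2.* Truncation at degree $\nu$ and Markov's inequality give
$$\|\hat u-u\|_{C^p(Q)}\le(\log n)^C\big(|\hat u-u|_Q+n^{-2}\big).$$
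Moreover,
$$c|\hat\theta-\theta|\le|\mathcal D_{\hat\theta}(u)-\mathcal D_{\hat\theta}(\hat u)|_Q\le C\|\hat u-u\|_{C^p(Q)}.$$
The claim follows from Theorem 3.2. ∎

### S.5 Proofs of the Lower Bounds

Both proofs exhibit two solutions whose one-observation densities have $\chi^2$ divergence $o(1/n)$. The laws of the two samples then have total variation distance tending to zero. For one of the two solutions, any estimator errs by at least half their distance with probability at least $1/2-o(1)$.

*Proof of Theorem 3.3.* Let $G$ be the product arcsine law on $Q$, whose density is at least $\pi^{-d}$. Compare $f$ with $f+\delta T_j(x_1)$, where $\delta=R\rho_0^{-j}$. Both belong to $\mathcal U(f)$.

With $\varphi$ the density of $N(0,\Sigma)$ and $\mu=(x,y)$, the density of one observation is
$$p_u(z)=\varphi(z)\int K_z(x,u(x))\,dG(x),\qquad K_z(\mu)=\exp\big(z^t\Sigma^{-1}\mu-\tfrac12\mu^t\Sigma^{-1}\mu\big).$$
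Since $\mathcal A_\rho$ is a Banach algebra, $\|\partial_yK_z(\cdot,f)\|\le Ce^{C|z|}$. By orthogonality, the integral of $\partial_yK_z(\cdot,f)T_j(x_1)$ under $G$ is at most $C\rho^{-j}e^{C|z|}$ in absolute value. Taylor's formula gives
$$|p_{f+\delta T_j}-p_f|\le C(\delta\rho^{-j}+\delta^2)e^{C|z|}\varphi,\qquad p_f\ge ce^{-C|z|}\varphi .$$
As $\rho\le\rho_0$, the divergence is at most $C(\rho\rho_0)^{-2j}$. For $\eta>0$ take $j=\lceil(\gamma+\eta)\log n/\log\rho_0\rceil$. The divergence is then $o(1/n)$, while $\delta\ge cn^{-\gamma-\eta}$. ∎

*Proof of Theorem 3.4.* The argument combines a reflected oscillation, as in Genovese et al. (2012), with moment comparison, as in Wu and Yang (2020).

Since $d\ge2$, the symbol of $\mathcal D$ has a zero $\zeta\in\mathbb C^d\setminus\{0\}$. Every polynomial in $\zeta\cdot x$ is annihilated by $\mathcal D$, and so is its real part. There are two cases.

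- If $\zeta$ is proportional to a real vector, choose linear coordinates $t$ with $t_1$ proportional to $\zeta\cdot x$ and with $\{t\in[-1,1]^d\}\subset Q$. Let $G$ be the product arcsine law in $t$, and let $h_j$ be a multiple of $T_j(t_1)$. If $\mathcal D$ annihilates the functions of $x_1$, take $t=x$ and $J=Q$.
- Otherwise, choose linear coordinates with $t_1+\mathrm it_2$ proportional to $\zeta\cdot x$ and with $\{|t|\le1\}\subset Q$. Let $G$ be uniform on this set, and let $h_j$ be a multiple of $\operatorname{Re}(t_1+\mathrm it_2)^j$.

In both cases, $G\in\mathcal G(J,c_0)$ for suitable $J$ and $c_0$. Normalize so that $\|h_j\|_{\rho_0}=R$. Since $h_j$ is a polynomial of degree $j$, $|h_j|_J\ge e^{-Cj}$.

The odd powers of $h_j$ contain only Chebyshev or angular frequencies that are odd multiples of $j$. They are therefore orthogonal in $L^2(G)$ to all polynomials of degree less than $j$. Take
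$$K=\lceil2\log n/\log\log n\rceil,\qquad j=K\max(1,\deg f).$$
The bounded vectors $\mu_\pm=(X,f(X)\pm h_j(X))$ then have equal moments up to degree $K$.

Make an affine change so that $\Sigma=I$ and their common mean is zero. Jensen's inequality gives $p_{f-h_j}\ge c\varphi$. The Hermite expansion of $p_{f\pm h_j}/\varphi$ gives
$$\chi^2\le C\sum_{|\lambda|>K}\frac{(E\mu_+^\lambda-E\mu_-^\lambda)^2}{\lambda!}\le\frac{C^K}{K!}=n^{-2+o(1)}.$$
The two solutions differ on $J$ by at least $2e^{-Cj}\ge2n^{-C'/\log\log n}$. ∎
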